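\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ph}{\varphi}
\newcommand{\ps}{\psi}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\op}{{\bigcirc}}
\newcommand{\For}{\mathit{For}}
\newcommand{\clon}{\mathsf{CLoN}}
\newcommand{\eclon}{\mathsf{CLoNE}}
\newcommand{\MP}{\textsf{MP}}
\newcommand{\ax}[1]{\textsf{A#1}}
\newcommand{\Ext}{(\op\mathsf{Ext})}
\newcommand{\NExt}{(\neg\op\mathsf{Ext})}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\ptru}[1]{[#1]^{+}}
\newcommand{\mtru}[1]{[#1]^{-}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Completeness Proof for \textsf{CLoNE}\\ and its Canonical Extensions}
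\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the theorem of Vaz Silva and Skurt that the non-normal modal logic $\eclon$ and its canonical extensions are sound and complete for their neighborhood frames. We treat local consequence from arbitrary sets of premises, with either one or two neighborhood functions per modal operator. In this semantics, a rejection set that no clause constrains may be chosen freely. We use this freedom to write down the countermodel on all formulas at once. Completeness then rests on one maximality argument and one use of each extensionality rule, with no induction on formulas or derivations.
\end{abstract}

\section*{Introduction}

In this paper we simplify the completeness proof for the modal logic $\eclon$ of Vaz Silva and Skurt \cite{VS}. Its propositional base is the logic $\clon$ of Batens, De Clercq and Kurtonina \cite{BDK}, in which $\wedge$, $\vee$ and $\to$ are classical and no axiom governs $\neg$. To this base $\eclon$ adds two modal operators that respect provable equivalence. Its semantics descends from the bi-neighborhood semantics of \cite{DON} and from the work on $\mathsf{FDE}$-based modal logics in \cite{DS}. The main theorem of \cite{VS} says that every canonical extension of $\eclon$, and in particular $\eclon$ itself, is complete for its frames (Theorem 2.13 and Corollary 2.13.1 there). Section 3 of that paper transfers the theorem to frames with two neighborhood functions per operator.

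The proof in \cite{VS}, which is the only earlier one known to us, has the traditional form. After a deduction theorem and an extension lemma for prime theories, a canonical model is specified on the variables. A simultaneous induction is then used to compute the verification and rejection sets of all formulas.

Our starting point is that most rejection sets obey no recursive clause, so they have to be stipulated in any case. We therefore stipulate \emph{all} verification and rejection sets, and observe that the result is a model. The clause for negation becomes an identity, and the modal clauses become the definition of a canonical frame. For worlds we take theories in which implication is classical. These come directly from a maximality argument, and in them the remaining axioms are just the truth tables of $\wedge$ and $\vee$. Prime theories appear only in checking that our hypothesis agrees with that of \cite{VS}.

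The ingredients are known, and our contribution is the shorter proof obtained by combining them. Theories that are maximal among those omitting a formula go back to Lindenbaum, \L o\'s and Asser. Reading a valuation of all formulas off such a theory is standard in valuation semantics and non-deterministic semantics \cite{AZ,CC}, and non-deterministic valuations are combined with Kripke frames in \cite{VC}. The sets $w_\ph$ in Lemma~\ref{lem:ext} are the familiar filter form of the deduction argument. Our neighborhood functions are those of the smallest canonical model of classical modal logic \cite{Seg}, \cite[Ch.~9]{Che}. No result from these works or from \cite{VS} is assumed below.

The paper proceeds as follows. Section~\ref{sec:clon} contains the propositional part of the argument. Section~\ref{sec:clone} recalls $\eclon$ and proves soundness and completeness. Section~\ref{sec:ext} adds the second neighborhood function for each operator, and shows that in this setting the canonicity hypothesis cannot be dropped. Section~\ref{sec:final} compares the two proofs.

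\section{The base logic \textsf{CLoN}}\label{sec:clon}

Let $\For$ be the set of formulas built from denumerably many variables by $\neg$, $\Box$, $\Diamond$, $\wedge$, $\vee$ and $\to$. We write $\ph\eq\ps$ for $(\ph\to\ps)\wedge(\ps\to\ph)$. The calculus for $\clon$ has modus ponens (\MP) as its rule, and all instances of the following schemes as its axioms:
\[
\begin{array}{ll}
\ax1 & \ph\to(\ps\to\ph)\\
\ax2 & (\ph\to(\ps\to\gamma))\to((\ph\to\ps)\to(\ph\to\gamma))\\
\ax3 & ((\ph\to\ps)\to\ph)\to\ph\\
\ax4,\ \ax5 & \ph\to(\ph\vee\ps),\qquad \ps\to(\ph\vee\ps)\\
\ax6 & (\ph\to\gamma)\to((\ps\to\gamma)\to((\ph\vee\ps)\to\gamma))\\
\ax7,\ \ax8 & (\ph\wedge\ps)\to\ph,\qquad (\ph\wedge\ps)\to\ps\\
\ax9 & (\gamma\to\ph)\to((\gamma\to\ps)\to(\gamma\to(\ph\wedge\ps)))
\end{array}
\]

\begin{definition}
A \emph{theory} is a set of formulas that contains the axioms and is closed under \MP. It is \emph{trivial} if it equals $\For$. A \emph{point} is a non-trivial theory $w$ such that, for all $\ph$ and $\ps$,
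\begin{equation}\label{P}
\ph\notin w\quad\text{implies}\quad \ph\to\ps\in w.\tag{P}
\end{equation}
\end{definition}

\begin{lemma}\label{lem:bool}
For every point $w$:
\begin{enumerate}
\item $\ph\to\ps\in w$ iff $\ph\notin w$ or $\ps\in w$;
\item $\ph\wedge\ps\in w$ iff $\ph\in w$ and $\ps\in w$;
\item $\ph\vee\ps\in w$ iff $\ph\in w$ or $\ps\in w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 follows from \MP, \eqref{P} and \ax1. If $\ph,\ps\in w$, then $\ph\to\ph$ and $\ph\to\ps$ are in $w$ by item 1, so \ax9 with $\gamma=\ph$ yields $\ph\wedge\ps\in w$. If $\ph,\ps\notin w$, then $\ph\to\ph$ and $\ps\to\ph$ are in $w$, so \ax6 with $\gamma=\ph$ yields $(\ph\vee\ps)\to\ph\in w$, whence $\ph\vee\ps\notin w$. The converses follow from \ax7, \ax8 and from \ax4, \ax5.
\end{proof}

\begin{lemma}[Extension]\label{lem:ext}
Every theory that omits a formula $\chi$ is included in a point that omits $\chi$.
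\end{lemma}

\begin{proof}
By Zorn's lemma, extend the theory to a theory $w$ that is maximal among those omitting $\chi$. For $\ph\notin w$ put
\[
w_\ph=\{\ps\mid\ph\to\ps\in w\}.
\]
This set includes $w$ by \ax1 and is closed under \MP\ by \ax2. By \ax1 it contains both $\ph\to\ph$ and $(\ph\to\ph)\to\ph$, hence $\ph$. It is thus a theory properly including $w$, and so
\[
\chi\in w_\ph\quad\text{whenever }\ph\notin w.
\]
Now let $\ps$ be any formula. If $\chi\to\ps\notin w$, the last display gives $(\chi\to\ps)\to\chi\in w$, and \ax3 gives $\chi\in w$, a contradiction. Hence for $\ph\notin w$ the theory $w_\ph$ contains both $\chi$ and $\chi\to\ps$, and therefore $\ps$. This is \eqref{P}.
\end{proof}

\begin{remark}\label{rem:prime}
The worlds used in \cite{VS} are \emph{prime} theories, that is, non-trivial theories that contain a disjunct of each disjunction they contain. These are exactly the points. Indeed, points are prime by Lemma~\ref{lem:bool}. Conversely, $\ph\vee(\ph\to\ps)$ lies in every point by Lemma~\ref{lem:bool}, hence in every theory by Lemma~\ref{lem:ext}. So prime theories satisfy \eqref{P}.
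\end{remark}

\section{The non-normal modal logic \textsf{CLoNE}}\label{sec:clone}

\subsection{Hilbert-calculus for \textsf{CLoNE}}

Throughout, $\op$ ranges over $\{\Box,\Diamond\}$. The logic $\eclon$ is the least theory closed under the two extensionality rules
\[
\Ext\qquad \ph\eq\ps\ /\ \op\ph\eq\op\ps .
\]
Let $\mR$ be a set of rules, where an axiom counts as a rule without premises. The \emph{extension} $L=\eclon+\mR$ is the least theory closed under $\Ext$ and $\mR$. Consequence is local: for an arbitrary set $\Gamma$ of formulas, $\Gamma\vdash_L\ph$ means that $\ph$ lies in the closure of $L\cup\Gamma$ under \MP.

\subsection{Neighborhood semantics for \textsf{CLoNE}}

\begin{definition}\label{def:model}
A \emph{frame} consists of a non-empty set $W$ and two functions $N^+_\Box,N^+_\Diamond\colon W\to\mathcal{P}\mathcal{P}W$. A \emph{model} $\mu$ on the frame assigns to each formula $\ph$ a \emph{verification set} $\ptru{\ph}\subseteq W$ and a \emph{rejection set} $\mtru{\ph}\subseteq W$, subject to the clauses
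\begin{align*}
\ptru{\neg\ph}&=\mtru{\ph},\\
\ptru{\ph\wedge\ps}&=\ptru{\ph}\cap\ptru{\ps},\\
\ptru{\ph\vee\ps}&=\ptru{\ph}\cup\ptru{\ps},\\
\ptru{\ph\to\ps}&=(W\setminus\ptru{\ph})\cup\ptru{\ps},\\
\ptru{\op\ph}&=\{w\in W\mid\ptru{\ph}\in N^+_\op(w)\}.
\end{align*}
We write $\ptru{\Gamma}$ for the set of worlds that verify every member of $\Gamma$, and put $T_\mu=\{\ph\mid\ptru{\ph}=W\}$.
\end{definition}

\begin{remark}
These are the models of \cite[Definition 2.3 and Remark 10]{VS}, whose valuations are recovered as $v^+(p)=\ptru{p}$ and $v^-(p)=\mtru{p}$. The verification sets of variables and all rejection sets may be chosen freely, and each choice determines exactly one model on a given frame.
\end{remark}

\begin{definition}
For a class $\mK$ of frames, $\Gamma\vDash_\mK\ph$ means that $\ptru{\Gamma}\subseteq\ptru{\ph}$ in every model on a frame in $\mK$. A frame is an \emph{$L$-frame}, for $L=\eclon+\mR$, if $T_\mu$ is closed under $\mR$ for every model $\mu$ on it.\footnote{In \cite{VS} it is also required that $\eclon\subseteq T_\mu$. By Theorem~\ref{thm:sound} this always holds.} We call $L$ \emph{sound} for $\mK$ if $\Gamma\vdash_L\ph$ always implies $\Gamma\vDash_\mK\ph$, and \emph{complete} for $\mK$ if the converse always holds.
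\end{definition}

\subsection{Soundness}

\begin{theorem}[Soundness]\label{thm:sound}
For every model $\mu$, the set $T_\mu$ is a theory closed under $\Ext$. Every extension $L$ is sound for every class of $L$-frames.
\end{theorem}

\begin{proof}
At each world $\wedge$, $\vee$ and $\to$ follow the classical truth tables, and \ax1--\ax9 are tautologies. So the formulas verified at a world form a theory, and so does the intersection $T_\mu$ of these theories. Moreover, $\ph\eq\ps\in T_\mu$ iff $\ptru{\ph}=\ptru{\ps}$. Since $\ptru{\op\ph}$ depends only on $\ptru{\ph}$, the set $T_\mu$ is closed under $\Ext$.

On an $L$-frame it is also closed under $\mR$, so $L\subseteq T_\mu$. The theory of a world in $\ptru{\Gamma}$ then includes $L\cup\Gamma$, and hence contains every $\ph$ with $\Gamma\vdash_L\ph$.
\end{proof}

\subsection{Completeness}

Let $L$ be an extension, and let $W_L$ be the set of points that include $L$. Put
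\[
|\ph|=\{w\in W_L\mid\ph\in w\},\qquad |\Gamma|=\{w\in W_L\mid\Gamma\subseteq w\}.
\]
Lemma~\ref{lem:ext}, applied to the closure of $L\cup\Gamma$ under \MP, gives
\begin{equation}\label{sep}
|\Gamma|\subseteq|\ph|\quad\text{implies}\quad\Gamma\vdash_L\ph.\tag{$*$}
\end{equation}
In particular, a formula that lies in every $w\in W_L$ belongs to $L$. So $W_L\neq\varnothing$ when $L$ is non-trivial.

\begin{definition}\label{def:can}
A frame with set of worlds $W_L$ is \emph{canonical for $L$} if, for all $w$, $\ph$ and $\op$,
\begin{equation}\label{Cp}
|\ph|\in N^+_\op(w)\iff\op\ph\in w.\tag{C$^+$}
\end{equation}
The extension $L$ is \emph{canonical} if it is trivial or if some frame that is canonical for $L$ is an $L$-frame.
\end{definition}

\begin{remark}
By Remark~\ref{rem:prime}, these frames are the canonical frames of \cite{VS} with respect to the theory $L$. The term ``canonical extension'' is not defined separately there. Definition~\ref{def:can} states the hypothesis that is used in the proof of \cite[Theorem 2.13]{VS}.
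\end{remark}

\begin{lemma}[Canonical]\label{lem:can}
Let $L$ be a non-trivial extension.
\begin{enumerate}
\item There is a frame that is canonical for $L$.
\item On every such frame, $\ptru{\ph}:=|\ph|$ and $\mtru{\ph}:=|\neg\ph|$ define a model.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Put $N^+_\op(w)=\{\,|\ps| : \op\ps\in w\,\}$. The right-to-left half of \eqref{Cp} is immediate. For the other half, suppose that $|\ph|=|\ps|$ and $\op\ps\in w$. By Lemma~\ref{lem:bool}, $\ph\eq\ps$ lies in every member of $W_L$, hence in $L$. By $\Ext$ we get $\op\ph\eq\op\ps\in L\subseteq w$, so $\op\ph\in w$.

2. The clause for $\neg$ reads $|\neg\ph|=|\neg\ph|$. The clauses for $\wedge$, $\vee$ and $\to$ are Lemma~\ref{lem:bool}, and the clause for $\op$ is \eqref{Cp}.
\end{proof}

\begin{theorem}[Completeness]\label{thm:comp}
Every canonical extension $L$ of $\eclon$ is complete for the class $\mK$ of all $L$-frames.
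\end{theorem}

\begin{proof}
If $L$ is trivial, then $\Gamma\vdash_L\ph$ always holds. Otherwise $\mK$ contains a frame that is canonical for $L$. If $\Gamma\vDash_\mK\ph$, then the model of Lemma~\ref{lem:can}(2) on that frame shows that $|\Gamma|\subseteq|\ph|$. Hence $\Gamma\vdash_L\ph$ by \eqref{sep}.
\end{proof}

\begin{corollary}\label{cor:clone}
The logic $\eclon$ is sound and complete for the class of all frames.
\end{corollary}

\begin{proof}
For $\mR=\varnothing$ every frame is an $L$-frame, so $\eclon$ is canonical by Lemma~\ref{lem:can}(1). Apply Theorems~\ref{thm:sound} and~\ref{thm:comp}.
\end{proof}

\begin{remark}
The same model serves for the logics $\mathsf{CLuNE}$ and $\mathsf{CLaNE}$, which add to $\eclon$ the schemes $\ph\vee\neg\ph$ and $\ph\to(\neg\ph\to\ps)$, respectively. Their semantics admit only the models in which, for all $\ph$, we have $\ptru{\ph}\cup\mtru{\ph}=W$, respectively $\ptru{\ph}\cap\mtru{\ph}=\varnothing$. Such a model verifies the added scheme everywhere, so soundness follows as in Theorem~\ref{thm:sound}. The model of Lemma~\ref{lem:can} is of the admitted kind, in the first case by Lemma~\ref{lem:bool} and in the second because points are non-trivial. Completeness then follows from \eqref{sep}.
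\end{remark}

\section{Extensions of \textsf{CLoNE}}\label{sec:ext}

We now turn to the semantics of \cite[Section 3]{VS}. A \emph{bi-frame} is a frame with two further functions $N^-_\Box,N^-_\Diamond\colon W\to\mathcal{P}\mathcal{P}W$. A model on a bi-frame must also satisfy
\[
\mtru{\op\ph}=\{w\in W\mid\mtru{\ph}\in N^-_\op(w)\},
\]
while all other rejection sets remain free. The calculus gains the rules
\[
\NExt\qquad\neg\ph\eq\neg\ps\ /\ \neg\op\ph\eq\neg\op\ps .
\]
We call the resulting logic $\eclon^\pm$. Its extensions $L=\eclon^\pm+\mR$ are closed under $\NExt$ as well, and $L$-bi-frames are defined like $L$-frames. A bi-frame on $W_L$ is \emph{canonical for $L$} if it satisfies \eqref{Cp} and
\begin{equation}\label{Cm}
|\neg\ph|\in N^-_\op(w)\iff\neg\op\ph\in w.\tag{C$^-$}
\end{equation}
Canonical extensions are defined as before, with bi-frames in place of frames.

\begin{theorem}[Soundness and completeness]\label{thm:bi}
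Every extension $L$ of $\eclon^\pm$ is sound for every class of $L$-bi-frames. If $L$ is canonical, it is complete for the class of all $L$-bi-frames. The logic $\eclon^\pm$ is sound and complete for the class of all bi-frames.
\end{theorem}

\begin{proof}
For soundness we need only add that $T_\mu$ is closed under $\NExt$. This holds because $\ptru{\neg\op\ph}=\mtru{\op\ph}$ depends only on $\mtru{\ph}=\ptru{\neg\ph}$.

In Lemma~\ref{lem:can}(1), put also $N^-_\op(w)=\{\,|\neg\ps| : \neg\op\ps\in w\,\}$. If $|\neg\ph|=|\neg\ps|$ and $\neg\op\ps\in w$, then $\neg\ph\eq\neg\ps\in L$, so $\NExt$ gives $\neg\op\ph\in w$. This proves \eqref{Cm}. In Lemma~\ref{lem:can}(2), the new clause is exactly \eqref{Cm}. The proofs of Theorem~\ref{thm:comp} and Corollary~\ref{cor:clone} now apply unchanged.
\end{proof}

This finishes the proof of the main theorem in both versions. We add an example showing that the second claim of Theorem~\ref{thm:bi} needs its hypothesis. It uses a scheme for which \cite{VS} gives a frame condition but makes no completeness claim:
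\[
\mathsf{M}^-\qquad\Box(\neg\ph\wedge\neg\ps)\to(\neg\Box\ph\wedge\neg\Box\ps).
\]

\begin{proposition}
The logic $L=\eclon^\pm+\mathsf{M}^-$ is not complete for the class of all $L$-bi-frames.
\end{proposition}

\begin{proof}
Let $\chi=\Box(p\wedge\neg q)\to\neg\Box q$, for distinct variables $p$ and $q$. On an $L$-bi-frame, any two sets $X,Y\subseteq W$ are the rejection sets of $p$ and $q$ in some model. So by $\mathsf{M}^-$, if $X\cap Y\in N^+_\Box(w)$ then $Y\in N^-_\Box(w)$. Given any model on that bi-frame, take $X=\ptru{p}$ and $Y=\mtru{q}$. This shows that $\chi$ is verified everywhere.

Now let $W=\{a,b\}$ have two elements, with $N^+_\op(w)=\{\{a\}\}$ and $N^-_\op(w)=\varnothing$ for all $w$ and $\op$. Let $\mu$ be the model in which every variable has verification set $\{a\}$ and every free rejection set is $W$. All rejection sets are then $W$ or $\varnothing$, so the antecedent of an instance of $\mathsf{M}^-$ is verified nowhere. Hence $T_\mu$ contains all these instances. Since it is a theory closed under $\Ext$ and $\NExt$, it includes $L$. But $\ptru{\Box(p\wedge\neg q)}=W$ and $\ptru{\neg\Box q}=\varnothing$, so $\chi\notin L$.
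\end{proof}

\section{Final remarks}\label{sec:final}

Our proof is still a canonical model construction, but it has fewer parts than the one in \cite{VS}. There is no separate deduction theorem, no simultaneous induction on verification and rejection sets, and no argument about negation. It also covers the steps that \cite{VS} leaves to the reader: the extension lemma, the positive connectives, the existence of canonical neighborhood functions, and the choice of rejection sets for compound formulas.

The longest remaining step is Lemma~\ref{lem:ext}, and every completeness proof for $L$ establishes it, at least implicitly, for theories that include $L$. Indeed, let $\Delta\supseteq L$ be a theory omitting $\chi$. Completeness provides a world that verifies $\Delta$ but not $\chi$, and the formulas verified at that world form the required point. Beyond this propositional fact and the truth tables of Lemma~\ref{lem:bool}, completeness costs one use of each extensionality rule.

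\end{document}
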